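# Crossed Seeds: Measuring All Tensor Sensitivities with $\sqrt L$ Backward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation compressed training assigns a bit-width to each of the $L$ tensors saved for the backward pass. The architecture-agnostic framework GACT measures a tensor's sensitivity by rerunning the network with that tensor's rounding seed changed, which takes $L+1$ passes in total. This paper determines how many passes are needed. For an arbitrary nonlinear backward pass, estimating all sensitivities to relative $\ell_1$ error $\varepsilon$ takes

$$\Theta\Big(\sqrt L+\frac{L}{\varepsilon\sqrt\rho}+\frac{L}{\varepsilon^2\rho}+\min\Big\{L,\frac d\varepsilon\Big\}\Big)$$

passes, where $\rho$ is the effective dimension of the compression noise and $d$ measures the interaction between tensors. The upper bound uses a non-adaptive design that only changes seeds. The lower bound holds for adaptive algorithms that may feed arbitrary tensors to the backward pass. For the linearized gradient we also identify the leading constant, $\sqrt{2L}$, and show that finding a near-optimal compression scheme costs essentially as much as measuring every sensitivity.

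## 1 Introduction

The tensors saved for back propagation take up much of the memory used in training a neural network. Activation Compressed Training (ACT) stores them with few bits. Their tolerance to rounding varies widely, so a good compression scheme depends on knowing how much gradient noise each tensor causes.

Liu et al. [1] obtain this information without looking inside any operator. Their framework, GACT, runs the network twice with the same rounding seeds for all tensors but one, and takes the squared distance between the two gradients. If the first run is shared, $L$ tensors cost $L+1$ forward and backward passes. GACT amortizes this cost by measuring rarely, and assumes that the sensitivities are stable in between.

Is one pass per tensor necessary? There are $L$ unknowns, and they need not be sparse. However, a pass returns a whole gradient, and $m$ gradients have about $m^2/2$ pairwise distances. Using all these distances raises three difficulties. Tensors reseeded together interact, because the backward pass is nonlinear in them. Sensitive tensors mask insensitive ones. Finally, a lower bound must cover algorithms that choose each perturbation after seeing earlier gradients at infinite precision.

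We resolve the question up to absolute constants. Our contributions are:

- A *crossed-seed* design that measures all sensitivities with about $3\sqrt L$ passes when the noise is high-dimensional and interactions are moderate. It needs no linearization (Thm. 1).
- The optimal number of passes for every noise dimension and interaction level, with lower bounds against adaptive algorithms (Thm. 2), and the sharp constant in the linearized case (Thm. 3).
- Nearly matching bounds for finding a near-optimal compression scheme, however widely the sensitivities vary (Thm. 4).

The results are theoretical, and we report no experiments.

## 2 Related Work

**Sensitivity for Mixed Precision.** ActNN [2] derives sensitivities by hand for each operator, and GACT [1] replaces the derivations by measurements. Numerical methods for weight quantization also change one layer or group at a time [3, 4], so their cost is at least linear in $L$. HAWQ-V2 [5] uses randomized trace estimation, which requires differentiating the backward pass. Like GACT, we only evaluate it.

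**Global Sensitivity Analysis.** The quantity that GACT measures is an unnormalized total Sobol' index [6] of a vector-valued function [7], and its estimator is Jansen's [8]. Standard designs for total indices use at least $L+1$ runs per replicate [9]. Morris, Moore and McKay [10] use block designs, in which pairs of runs share an input value, for first-order indices. Our design has a similar combinatorial structure. It targets total indices and can use far fewer runs than there are inputs.

**Recovering Variances from Correlations.** In linear models it is known that $m$ sensors can identify about $m^2$ source variances [11]. Fengler et al. [12] prove robust recovery at this scale, up to logarithms, for isotropic Gaussian sources. Ramesh, Murthy and Tyagi [13] show that recovering a support of size $k$ from $m<k/2$ random projections per sample takes $(k/m)^2$ samples, times a logarithmic factor. These are the closest results to ours, and they anticipate the rates $\sqrt L$ and $L/\sqrt\rho$ in the linear isotropic case. The lower bound in [13] is for independently drawn random projections. We treat nonlinear maps and arbitrary adaptive queries, and Thm. 2 has no logarithmic gap.

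**Matrix-Vector Queries.** For a linear backward pass, our problem is to estimate the norms of blocks of columns without access to the transpose. Halikias et al. [15] study non-identifiability in that query model. Amsel et al. [14] obtain a square-root saving for structured matrix approximation, using products with both a matrix and its transpose.

## 3 Formulation

### 3.1 Sensitivity of a Context Tensor

Fix a mini-batch and the model parameters. The *context* $h=(h^{(l)})_{l=1}^L$ consists of $L\ge2$ saved tensors of sizes $D_l$. The backward pass is a function $g$ from contexts to $\mathbb R^P$. A *scheme* $b=(b_l)$ rounds tensor $l$ stochastically, independently across entries, to $2^{b_l}$ equally spaced levels spanning its range. Each tensor has its own independent seed $r_l$. Write

$$f(r)=g(Q_b(h;r)),\qquad V=\mathbb E\|f-\mathbb Ef\|^2 .$$

For $T\subseteq[L]$, let the seed vectors $r$ and $\tilde r$ agree outside $T$ and be independent on $T$. Define

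$$Z_T=\tfrac12\|f(r)-f(\tilde r)\|^2,\qquad \tau(T)=\mathbb EZ_T,\qquad \tau_l=\tau(\{l\}),\qquad W=\sum_l\tau_l .$$

We call $\tau_l$ the *sensitivity* of tensor $l$ at the scheme $b$. Algorithm 1 of [1] returns $Z_{\{l\}}/S(b_l)$, where $S(b)=(2^b-1)^{-2}$.

Let $f=\sum_{A\subseteq[L]}f_A$ be the orthogonal Hoeffding decomposition [16]: $f_A$ depends only on the seeds in $A$ and has mean zero in each of them. Put $v_A=\mathbb E\|f_A\|^2$. Since $\mathbb E\langle f(r),f(\tilde r)\rangle=\sum_{A\cap T=\emptyset}v_A$, we have

$$\tau(T)=\sum_{A\cap T\ne\emptyset}v_A\le\sum_{l\in T}\tau_l. \tag{1}$$

In particular $V\le W$, even without linearization.

A *pass* is one evaluation of $g$. An estimate is *$\varepsilon$-accurate* if $\|\hat\tau-\tau\|_1\le\varepsilon W$. The $\ell_1$ norm matters here. When the noise is evenly spread over many tensors, the estimate $\hat\tau=0$ already has small $\ell_2$ and $\ell_\infty$ error relative to $W$.

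### 3.2 Structure of the Noise

Two parameters, $\rho\ge1$ and $d\ge0$, govern the cost.

**Assumption C1 (noise dimension).** For every $T$, $\operatorname{Var}Z_T\le2\tau(T)^2/\rho$.

**Assumption C2 (interaction).** $\sum_A|A|(|A|-1)v_A\le dW$.

An isotropic Gaussian difference in $\rho$ dimensions meets C1 with equality. Since $W=\sum_A|A|v_A$, the parameter $d$ bounds the average number of other tensors with which a tensor's noise interacts. C2 always holds with $d=L-1$. The linearized gradient of [1], $g(h)+J(Q_b(h)-h)$, has $d=0$. For it, C1 follows from a rank condition.

**Proposition 1.** *For the linearized gradient, let $\Sigma_l$ be the covariance of the noise from tensor $l$. Let entry $j$ have rounding step $s_j$ and Jacobian column $J_j$. Then C1 holds if, for every tensor $l$ and each of its entries $j$,*

$$\operatorname{tr}\Sigma_l^2\le\frac{(\operatorname{tr}\Sigma_l)^2}{2\rho},\qquad s_j^2\|J_j\|^2\le\frac{2\tau_l}{\rho}.$$

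For example, the $w$ input features saved by a linear layer affect disjoint parts of its weight gradient. If they contribute comparable noise, the first condition holds with $\rho=\Omega(w)$.

The assumptions can also be verified in a deep model without linearizing. Back propagation through a chain of orthogonal layers and rounded elementwise gates gives

$$f=(I+\Xi_L)O_L\cdots(I+\Xi_1)O_1a_0 .$$

Here $a_0\in\mathbb R^w$ is a unit vector, the $O_l$ are orthogonal, and $\Xi_l$ is diagonal with independent symmetric rounding errors $\pm s_l$.

**Proposition 2.** *In this chain, $\tau(T)$ does not depend on the weights, and C2 holds with $d=\ln(1+V)$. If $V\le1$, $w\ge300$, and the $O_l$ are independent Haar matrices, then C1 holds with $\rho=w/300$, with the variance taken over seeds and weights.*

So when the compression noise is no larger than the gradient, this model has $d<1$ and $\rho$ proportional to the width, at every depth.

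## 4 Measuring the Sensitivities

### 4.1 Crossed Seeds

We arrange the tensors in square grids and reseed a whole row or column in each pass.

> **Algorithm 1: Crossed seeds.**
>
> **Require:** A grid side $1\le n\le\sqrt L$ and independent seed vectors $r,r',r''$.
>
> 1. Place the tensors in distinct, uniformly random cells of $\lceil L/n^2\rceil$ grids of size $n\times n$.
> 2. For each row $R$, compute the gradient $g_R$ with seeds $r'$ on $R$ and $r$ elsewhere.
> 3. For each column $C$, compute $g'_C$ with $r'$ on $C$, and $g''_C$ with $r''$ on $C$, both with $r$ elsewhere.
>
> **Return**, for the tensor $l$ in row $R$ and column $C$,
> $$\hat\tau_l=\tfrac12\|g_R-g''_C\|^2-\tfrac12\|g_R-g'_C\|^2 .$$

The first pair of passes has independent seeds on all of $R\cup C$. The second has independent seeds on $R\cup C$ except at $l$. Hence every component $f_A$ with $l\notin A$ cancels in expectation, whatever its order.

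**Theorem 1.** *Algorithm 1 uses $3n\lceil L/n^2\rceil\le6L/n$ passes. For every backward pass, $v_{\{l\}}\le\mathbb E\hat\tau_l\le\tau_l$. Under C1 and C2,*

$$\mathbb E\|\hat\tau-\tau\|_1\le\Big(\frac{2nd}{L}+\frac{9n}{\sqrt\rho}\Big)W .$$

**Remark:** The proof uses C1 only to bound $\mathbb E|Z_T-\tau(T)|$, so it applies to the random chain of Prop. 2. There, $O(\sqrt L)$ passes give expected relative error $O(L^{-1/2}+\sqrt{L/w})$.

### 4.2 The Optimal Number of Passes

Let $M(L,\rho,d,\varepsilon)$ be the least number of passes with which some algorithm is $\varepsilon$-accurate with probability $2/3$ on every instance satisfying C1 and C2. Tensor sizes and $P$ are unrestricted. The algorithm knows $h$, $b$, $\rho$ and $d$. It may evaluate $g$ exactly at any adaptively chosen contexts, whether or not they are roundings of $h$. Put

$$N(\varepsilon)=\sqrt L+\frac{L}{\varepsilon\sqrt\rho}+\frac{L}{\varepsilon^2\rho}.$$

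**Theorem 2.** *There are absolute constants $L_0$ and $\varepsilon_0>0$ such that, for all $L\ge L_0$, $0<\varepsilon\le\varepsilon_0$, $\rho\ge1$ and $d\ge0$,*

$$M(L,\rho,d,\varepsilon)=\Theta\big(N(\varepsilon)+\min\{L,d/\varepsilon\}\big).$$

*The implied constants are absolute. The upper bound holds for all $L\ge2$ and $\varepsilon\le1$, and is attained non-adaptively by changing seeds.*

At fixed accuracy and $d\le L$, the cost is $\Theta(\sqrt L+L/\sqrt\rho+d)$. One pass per tensor is therefore optimal in order exactly when the noise dimension is bounded or $d$ is proportional to $L$.

**Remark:** Each lower bound has its own cause. The term $\sqrt L$ arises because $m$ gradients have only $m(m+1)/2$ inner products. The term $d/\varepsilon$ arises because $m$ passes can expose at most $m-1$ members of a hidden group of interacting tensors. The two terms in $\rho$ need the most work, since an adaptive algorithm can steer its queries toward fluctuations it has already seen. Lemma A shows that this gains at most a constant factor.

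Without interactions, a complete graph is more economical than a grid. Assign the tensors to distinct edges of a complete graph. Pass $0$ uses the seeds $r$, and pass $i$ uses $r'$ on the edges at vertex $i$ and $r$ elsewhere. For the tensor on edge $\{i,j\}$, return

$$\hat\tau_l=\tfrac12\langle g_i-g_0,\;g_j-g_0\rangle. \tag{2}$$

For $L=400$, this design has 30 passes instead of 401.

**Theorem 3.** *Let $d=0$ and $0<\varepsilon<1/16$. If $\rho\ge1000L/\varepsilon^2$, then $M\le\lceil\sqrt{2L}\rceil+2$. For every $\rho$,*

$$\frac{M(M+1)}2\ge\Big(1-\frac{4}{\ln(1/(16\varepsilon))}\Big)L .$$

*Hence $M=(1+o(1))\sqrt{2L}$ as $L\to\infty$ and $\varepsilon\to0$ with $\rho\ge1000L/\varepsilon^2$.*

## 5 Choosing the Compression Scheme

Sensitivities are measured in order to allocate bits. We study this step in the linearized model that GACT uses for it.

**Assumption C3.** At every scheme $b\in\{1,\dots,b_{\max}\}^L$, C1 holds, $d=0$, and $\tau_l=c_lS(b_l)$, where the unknown $c_l\ge0$ do not depend on $b$.

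The allocation problem is

$$\min_b\;V(b)=\sum_lc_lS(b_l)\qquad\text{s.t.}\quad\sum_lb_lD_l\le B. \tag{3}$$

One accurate estimate at a uniform scheme may not suffice, because a single tensor can cause nearly all the noise there. We therefore repeatedly give one more bit to each tensor that appears to carry at least a fifth of the average noise. This lowers the total noise geometrically and uncovers the remaining tensors.

**Theorem 4.** *Assume C3.*

*(a) For $\varepsilon,\delta\in(0,1)$, an algorithm using*

$$O\big((b_{\max}N(1)+N(\varepsilon))\log(b_{\max}L/\delta)\big)$$

*passes returns $\hat c$ such that, with probability at least $1-\delta$,*

$$\sum_l|\hat c_l-c_l|\,S(b_l)\le\frac\varepsilon3V(b)\qquad\text{for all schemes }b. \tag{4}$$

*On this event, solving (3) with $\hat c$ gives a $(1+\varepsilon)$-optimal scheme for every feasible budget.*

*(b) Let $b_{\max}\ge2$, $L\ge L_0$ and $\varepsilon\le\varepsilon_0$. Any algorithm that finds a $(1+\varepsilon)$-optimal scheme with probability $2/3$ needs $\Omega(N(\varepsilon))$ passes, even for tensors of equal size.*

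**Remark:** For fixed $b_{\max}$ and success probability $2/3$, the logarithm can be removed. An estimate at $b=(1,\dots,1)$ with accuracy $\varepsilon4^{-b_{\max}}/3$ satisfies (4), so the cost is $\Theta(N(\varepsilon))$. Part (a) avoids the exponential dependence on $b_{\max}$ hidden in that constant.

## 6 Implementation Considerations

**Activation memory.** Every pass of Alg. 1 uses the training scheme, so it needs the same activation memory as a training step. Thm. 4(a) probes finer schemes, but uses only differences of gradients. For the linearized gradient, one can keep a fixed coarse context and add to it the difference between the two fine roundings of each reseeded tensor. That difference has three possible values per entry. It costs two extra bits per entry on at most $\sqrt L$ tensors.

**Gradient memory.** The gradients need not be stored in full. A common CountSketch with $k$ coordinates estimates each squared distance without bias and with relative variance at most $2/k$ [19]. For $k\ge\rho$, the combined relative variance is at most $(1+2/\rho)^2-1\le8/\rho$. Thm. 1 then holds with $\rho/4$ in place of $\rho$.

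**Differentiable backward passes.** If products with $J^\top$ are available, randomized trace estimation gives the linearized sensitivities with $O(\varepsilon^{-2})$ products. Our lower bounds concern the interface used by GACT, which does not provide them.

## 7 Conclusion

The sensitivities of $L$ saved tensors can be measured with as few as order $\sqrt L$ passes. We determined the optimal cost in terms of the dimension of the compression noise and the interaction between tensors, and showed that a fixed pattern of seeds attains it. How large $\rho$ is in trained networks, and hence how much time the method saves in practice, remains to be measured.

## A Proof of Theorems

### A.1 Proposition 1: The Linearized Gradient

Let $\zeta_j$ be the difference of two independent roundings of entry $j$, divided by $\sqrt2$. These variables are independent and symmetric, with values in $\{0,\pm s_j/\sqrt2\}$. Hence $\mathbb E\zeta_j^4=\frac12s_j^2\,\mathbb E\zeta_j^2$. Summing over the entries of the tensors in $T$, we have $Z_T=\|\sum_j\zeta_jJ_j\|^2$, and

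$$\operatorname{Var}Z_T=\sum_j\operatorname{Var}(\zeta_j^2)\|J_j\|^4+2\sum_{i\ne j}\mathbb E\zeta_i^2\,\mathbb E\zeta_j^2\,\langle J_i,J_j\rangle^2\le\sum_{l\in T}\frac{\tau_l^2}{\rho}+2\Big\|\sum_{l\in T}\Sigma_l\Big\|_F^2 .$$

Here $\operatorname{tr}\Sigma_l=\tau_l$ and $\tau(T)=\sum_{l\in T}\tau_l$. Using the triangle inequality for the second term, each term on the right is at most $\tau(T)^2/\rho$. ∎

### A.2 Proposition 2: The Deep Chain

Expanding the product gives the Hoeffding decomposition. Since $\Xi_l$ is $s_l$ times an orthogonal matrix, $v_A=\prod_{l\in A}s_l^2$ and $1+V=\prod_l(1+s_l^2)$. For $k\ne l$,

$$\sum_{A\ni k,l}v_A=\tau_l\,\frac{s_k^2}{1+s_k^2}\le\tau_l\ln(1+s_k^2).$$

Summing over ordered pairs proves C2.

Fix $T$, and let $a_l,a_l'$ be the vectors in the two runs after $l$ layers. Put

$$U_l=\|a_l-a'_l\|^2,\qquad F_l=\|a_l\|^2+\|a'_l\|^2,$$

so that $Z_T=U_L/2$. Conditioning on the first $l-1$ layers gives martingale differences $\nu_l,\zeta_l$ with

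$$F_l=(1+s_l^2)F_{l-1}+\nu_l,\qquad U_l=\mu_l+\zeta_l,\qquad \mu_l=\begin{cases}(1+s_l^2)U_{l-1},&l\notin T,\\ U_{l-1}+s_l^2F_{l-1},&l\in T.\end{cases}$$

Write $a=O_la_{l-1}$, $a'=O_la'_{l-1}$ and $u=a-a'$. For $l\notin T$, $\zeta_l=2\langle u,\Xi_lu\rangle$. For $l\in T$,

$$\zeta_l=2\langle u,\Xi_la\rangle-2\langle u,\Xi'_la'\rangle-2\langle\Xi_la,\Xi'_la'\rangle,$$

and the three terms are uncorrelated. A jointly Haar-rotated pair $x,y$ satisfies $\mathbb E\sum_jx_j^2y_j^2\le3\|x\|^2\|y\|^2/w$. In the two cases, the conditional variance of $\zeta_l$ is therefore at most

$$\frac{12}ws_l^2U_{l-1}^2\qquad\text{and}\qquad\frac{12}w\Big(s_l^2U_{l-1}F_{l-1}+\frac{s_l^4F_{l-1}^2}4\Big).$$

Both are at most $\frac6w(\mu_l^2-U_{l-1}^2)$. Since $\mathbb E\mu_l^2\le\mathbb EU_l^2$, the sum telescopes to $\sum_l\mathbb E\zeta_l^2\le\frac6w\mathbb EU_L^2$. Similarly, $\nu_l$ has conditional variance at most $12s_l^2F_{l-1}^2/w$, so $\sum_{j\le l}\mathbb E\nu_j^2\le\frac6w\mathbb EF_l^2$.

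Since $V\le1$, every product of distinct factors $1+s_j^2$ is at most 2. Unrolling the first recursion gives $\operatorname{Var}F_l\le\frac{24}w\mathbb EF_l^2$, and hence $\operatorname{Var}F_l\le\frac{48}w(\mathbb EF_l)^2$. Unrolling the second gives

$$U_L=\sum_j\alpha_j\zeta_j+\sum_{j\in T}\alpha_js_j^2F_{j-1}$$

with deterministic $\alpha_j\in[1,2]$. Therefore

$$\operatorname{sd}(U_L)\le\sqrt{24/w}\,\big(\operatorname{sd}(U_L)+\mathbb EU_L\big)+\sqrt{48/w}\;\mathbb EU_L .$$

As $\sqrt{24/w}\le\frac12$, we obtain $\operatorname{Var}U_L\le\frac{600}w(\mathbb EU_L)^2$. ∎

### A.3 Theorem 1: Error of Crossed Seeds

Condition on the placement. Let $T_l$ be the set of tensors in the row or column of $l$. The two terms of $\hat\tau_l$ are distributed as $Z_{T_l}$ and $Z_{T_l\setminus\{l\}}$. By (1), the conditional mean of $\hat\tau_l$ is

$$\bar\tau_l=\sum_{A:\,A\cap T_l=\{l\}}v_A\in[v_{\{l\}},\tau_l].$$

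By C1 and (1), the conditional expectation of $|\hat\tau_l-\bar\tau_l|$ is at most $2\sqrt{2/\rho}\sum_{k\in T_l}\tau_k$.

Let $L'\ge L$ be the number of cells. For $k\ne l$,

$$\Pr(k\in T_l)=\frac{2n-2}{L'-1}\le\frac{2n}L .$$

So a set $A\ni l$ is missing from $\bar\tau_l$ with probability at most $2n(|A|-1)/L$. Averaging over the placement gives

$$\mathbb E|\hat\tau_l-\tau_l|\le\frac{2n}L\sum_{A\ni l}(|A|-1)v_A+\frac3{\sqrt\rho}\Big(\tau_l+\frac{2nW}L\Big). \tag{5}$$

Sum over $l$ and apply C2. ∎

### A.4 Theorem 2: The Upper Bound

Let $x=\min\{\sqrt L,\ \varepsilon L/(12d),\ \varepsilon\sqrt\rho/54\}$, omitting the middle term if $d=0$.

If $x\ge1$, run Alg. 1 with $n=\lfloor x\rfloor$. It uses at most $12L/x$ passes and has expected error at most $\varepsilon W/3$. In this case $d/\varepsilon\le L$, so the cost has the claimed order.

If $x<1$, average $\lceil18/(\varepsilon^2\rho)\rceil$ independent copies of $Z_{\{l\}}$ for each $l$. By C1, the expected error is again at most $\varepsilon W/3$. The cost is $O(L+L/(\varepsilon^2\rho))$. This has the claimed order, since $x<1$ forces $d/\varepsilon>L/12$ or $L/(\varepsilon\sqrt\rho)>L/54$.

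Markov's inequality finishes both cases. ∎

### A.5 Adaptive Queries to a Linear Backward Pass

**The hard instances.** Let each tensor be $(-1,1,0,\dots,0)$, with $D$ zeros. With $b$ bits, each zero is rounded to $\pm1/(2^b-1)$, so its variance is $S(b)$. The backward pass ignores the first two entries of each tensor. On the others it is $g(x)=Jx$, for $x\in\mathbb R^{LD}$.

Let $E_l$ be the coordinate projection onto tensor $l$. Fix $\eta\in(0,\frac12]$ and $P=\lceil3\rho\rceil$. Draw $z$ uniformly from $[-1,1]^L$, and independently a standard Gaussian matrix $\Gamma\in\mathbb R^{P\times LD}$. Set

$$c_l=1+\eta z_l,\qquad C=\frac1{PD}\sum_lc_lE_l,\qquad J=\Gamma C^{1/2}.$$

Then $d=0$ and $\tau_l=\tilde c_lS(b_l)$, where $\tilde c_l=\|JE_l\|_F^2$. As $D\to\infty$, $JE_lJ^\top\to(c_l/P)I$ and the largest column norm tends to zero, both in probability. By Prop. 1, we can fix $D$ so large that, with probability at least $0.99$,

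$$\text{C1 holds at every scheme, and }\ |\tilde c_l-c_l|\le\varepsilon c_l\ \text{ for all }l. \tag{6}$$

For an algorithm with $m$ passes, we also take $D\ge m$.

We use the following standard consequence of rotation invariance. Suppose orthonormal vectors $q_t$ are chosen as functions of $\Gamma q_1,\dots,\Gamma q_{t-1}$. Then the $\Gamma q_t$ are independent standard Gaussian vectors.

**Lemma A.** *If an adaptive algorithm makes $m$ passes and outputs $\sigma\in\{\pm1\}^L$, then*

$$\mathbb E\langle\sigma,z\rangle\le\eta\,\min\big\{2m\sqrt P,\ \sqrt{PmL}\big\}.$$

*Proof.* Fix the algorithm's randomness. We may assume that its queries $x_1,\dots,x_m$ are linearly independent, since a dependent query has a known answer and can be replaced. Let $X$ have these columns, and put $Y=JX$ and $K=X^\top CX$.

*The score.* Multiplying the conditional densities of successive answers gives the density

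$$p_z(Y)=(2\pi)^{-Pm/2}(\det K)^{-P/2}\exp\big(-\tfrac12\operatorname{tr}(YK^{-1}Y^\top)\big),$$

where $X$ is a function of $Y$. Let $\Pi$ be the orthogonal projection onto the column space of $C^{1/2}X$. Differentiating at fixed $Y$ gives

$$\frac{\partial\log p_z}{\partial z_l}=\frac{\eta}{2c_l}U^{(l)},\qquad U^{(l)}=\|\Gamma\Pi E_l\|_F^2-P\operatorname{tr}(\Pi E_l). \tag{7}$$

Fix $z$ and $l$, and write $E=E_l$. Let $q_1,\dots,q_m$ be the Gram–Schmidt orthonormalization of the vectors $C^{1/2}x_t$, and let $\xi_t=\Gamma q_t$. Given the first $t-1$ answers, $q_t$ is determined and $\xi_t$ is standard Gaussian. Write $\mathbb E_{t-1}$ for this conditional expectation. Define

$$u_t=\|Eq_t\|^2,\qquad\lambda_t=\sum_{s\le t}u_s,\qquad M_t=\sum_{s\le t}\xi_s(Eq_s)^\top,\qquad U_t=\|M_t\|_F^2-P\lambda_t .$$

Then $U_m=U^{(l)}$ and $M_tE=M_t$. Moreover,

$$U_t-U_{t-1}=2\langle\xi_t,M_{t-1}q_t\rangle+u_t(\|\xi_t\|^2-P).$$

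So $U_t$ is a martingale, and

$$\mathbb E_{t-1}(U_t-U_{t-1})^2=4\|M_{t-1}q_t\|^2+2Pu_t^2. \tag{8}$$

*A first-moment bound.* Let $\Phi_t=(U_t^2+P\lambda_t^2)^{1/2}$. We have

$$\|M_{t-1}q_t\|^2=\|M_{t-1}Eq_t\|^2\le(U_{t-1}+P\lambda_{t-1})u_t .$$

Together with (8), this gives

$$\mathbb E_{t-1}\Phi_t^2\le\Phi_{t-1}^2+(4U_{t-1}+6P\lambda_{t-1})u_t+3Pu_t^2\le\big(\Phi_{t-1}+4\sqrt P\,u_t\big)^2 .$$

The last step uses $4U+6P\lambda\le\sqrt{16+36P}\,\Phi\le8\sqrt P\,\Phi$. By Jensen's inequality and summation,

$$\mathbb E|U_m|\le\mathbb E\Phi_m\le4\sqrt P\;\mathbb E\lambda_m. \tag{9}$$

*A second-moment bound.* Let $\Pi_t=\sum_{s\le t}q_sq_s^\top$ and $R_t=M_t(I-\Pi_t)$. Then

$$\mathbb E_{t-1}\|R_t\|_F^2=\|R_{t-1}\|_F^2-\|M_{t-1}q_t\|^2+P\|(I-\Pi_t)Eq_t\|^2 .$$

Since $\langle q_t,Eq_t\rangle=u_t$, the last squared norm is at most $u_t-u_t^2$. Summing over $t$ gives

$$\mathbb E\sum_t\|M_{t-1}q_t\|^2\le P\,\mathbb E\sum_t(u_t-u_t^2).$$

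By (8),

$$\mathbb EU_m^2\le4P\,\mathbb E\lambda_m. \tag{10}$$

The values $\lambda_m=\operatorname{tr}(\Pi E_l)$ sum over $l$ to $m$. Thus (9), (10) and Cauchy–Schwarz give, for every $z$,

$$\sum_l\mathbb E|U^{(l)}|\le\min\big\{4m\sqrt P,\ 2\sqrt{PmL}\big\}.$$

*Integration by parts.* As in the proof of the van Trees inequality [17], for each fixed $Y$,

$$\int_{-1}^1z_l\,p_z(Y)\,dz_l=\int_{-1}^1\frac{1-z_l^2}2\,\frac{\partial p_z(Y)}{\partial z_l}\,dz_l .$$

Multiply by $\sigma_l(Y)$ and integrate over $Y$ and the other coordinates of $z$. The preceding bound justifies Fubini's theorem. By (7) and $c_l\ge\frac12$, we get $\mathbb E\sigma_lz_l\le\frac\eta2\mathbb E|U^{(l)}|$. Sum over $l$. ∎

**Lemma B.** *Suppose $k=m(m+1)/2=\gamma L$ with $\gamma<1$. Every estimate $\hat z$ computed from $m$ adaptive passes satisfies, for $\delta>0$,*

$$\Pr\big(\|\hat z-z\|^2\le\delta L\big)\le\Big(\frac{\pi e}2\,e^{H(\gamma)}\,\delta^{1-\gamma}\Big)^{L/2},$$

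*where $H$ is the binary entropy in nats.*

*Proof.* Given $z$ and the earlier answers, the law of answer $t$ depends on $z$ only through the leading $t\times t$ block of $K$. Each entry of that block is a known affine function of $z$. So the joint law of $(z,\hat z)$ can be produced by a randomized algorithm that makes $k$ adaptive linear measurements of $z$.

Fix its randomness. We may take its measurement vectors to be orthonormal. Complete them to an orthonormal basis, chosen measurably from the $k$ answers, and let $y(z)$ be the coordinates of $z$ in this basis. The map $z\mapsto y(z)$ is a norm-preserving bijection of $\mathbb R^L$. It preserves the standard Gaussian measure, by the fact stated above. Since the Gaussian density depends only on the norm, the map also preserves Lebesgue measure.

Suppose $z\in[-1,1]^L$ and $\|\hat z-z\|^2\le\delta L$. Then the first $k$ coordinates of $y$ lie in the ball of radius $\sqrt L$ about the origin. The others lie in a ball of radius $\sqrt{\delta L}$ whose center depends only on the first $k$. A $j$-dimensional ball of radius $R$ has volume at most $(2\pi eR^2/j)^{j/2}$. Multiply the two volumes and divide by $2^L$. ∎

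Call $z$ *typical* if $\|z\|_1\ge0.499L$, $\|z\|^2\le0.34L$, and its number of positive coordinates is within $0.001L$ of $\lfloor L/2\rfloor$. Choose $L_0\ge4$ so that this has probability at least $0.99$ for all $L\ge L_0$. Put $\varepsilon_0=1/6400$.

**Lemma C.** *Let $L\ge L_0$, $\varepsilon\le\varepsilon_0$ and $\eta=3200\varepsilon$. Suppose an algorithm with $m$ passes outputs $\sigma\in\{\pm1\}^L$ such that, with probability at least $0.64$, $z$ is typical and $\langle\sigma,z\rangle\ge0.49L$. Then $m=\Omega(N(\varepsilon))$.*

*Proof.* The variable $\langle\sigma,z\rangle+\|z\|_1$ is nonnegative, and is at least $0.98L$ on the stated event. So $\mathbb E\langle\sigma,z\rangle\ge0.64\cdot0.98L-L/2\ge L/8$. Lemma A gives

$$m\ge\frac{L}{16\eta\sqrt P},\qquad m\ge\frac{L}{64\eta^2P}.$$

On the same event, $\|z-\sigma/2\|^2\le(0.34-0.49+0.25)L=0.1L$. If $m(m+1)/2\le L/10$, Lemma B bounds the probability of this by $0.75^{L/2}<0.64$. Hence $m=\Omega(\sqrt L)$. Finally, $P\le4\rho$. ∎

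### A.6 Theorem 2: The Lower Bound

**The term $N(\varepsilon)$.** Use the instances of Sec. A.5 with $\eta=3200\varepsilon$ and $b=(1,\dots,1)$, so that $\tau=\tilde c$. With probability at least $2/3-0.02>0.64$, the algorithm succeeds, (6) holds, and $z$ is typical. Success and (6) imply

$$\|\hat\tau-c\|_1\le\big(\varepsilon(1+\varepsilon)+\varepsilon\big)\cdot\tfrac32L\le4\varepsilon L. \tag{11}$$

Set $\sigma_l=\operatorname{sign}(\hat\tau_l-1)$, with $\operatorname{sign}0=1$. If $\sigma_lz_l<0$, then $|\hat\tau_l-c_l|\ge\eta|z_l|$. Therefore $\langle\sigma,z\rangle\ge\|z\|_1-8\varepsilon L/\eta\ge0.49L$, and Lemma C applies.

**The term $\min\{L,d/\varepsilon\}$.** Let $s=\lfloor\min\{L/7,\ d/(4\varepsilon)\}\rfloor$. If $s=0$, this term is $O(1)$ and there is nothing to prove. Otherwise put $\alpha=4\varepsilon/s$.

Keep the same context. For any input, let $\omega_l\in\Omega=\{\pm1\}^D$ be the sign pattern of the last $D$ entries of tensor $l$, and put $q=2^D$. Under rounding, the $\omega_l$ are independent and uniform. Draw a uniform $s$-subset $A\subseteq[L]$ and a uniform injection $\pi:\Omega^A\to[q^L]$. With $e_i$ denoting standard basis vectors, define

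$$g=\big(L^{-1/2}e_{\omega_1},\dots,L^{-1/2}e_{\omega_L},\ \sqrt\alpha\,e_{\pi(\omega_A)}\big).$$

This is the backward pass of a custom operator with loss $\langle\theta,g(h)\rangle$. We have

$$Z_T=\tfrac1L\,\#\{l\in T:\omega_l\ne\tilde\omega_l\}+\alpha\,\mathbb 1[\omega_A\ne\tilde\omega_A].$$

This nonnegative variable attains its maximum with probability at least $1-L/q$. So C1 holds when $D$ is large. Also,

$$\tau_l=(1-1/q)\big(1/L+\alpha\,\mathbb 1[l\in A]\big),\qquad W=(1-1/q)(1+4\varepsilon).$$

Only the last block of $g$ has interactions. Their order is at most $s$, and that block contributes $(1-1/q)\alpha s$ to $W$. The left side of C2 is thus at most $\alpha s^2W\le dW$.

Let $\hat A$ index the $s$ largest estimates. Pair each element of $A\setminus\hat A$ with a distinct element of $\hat A\setminus A$. Each pair contributes at least $(1-1/q)\alpha$ to the error. On success there are at most $2\varepsilon/\alpha=s/2$ pairs, so

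$$\mathbb E|\hat A\cap A|\ge s/3. \tag{12}$$

The labels $\pi(\omega_A)$ can be simulated by drawing a fresh label for each new restriction $\omega_A$. We may therefore assume that a pass reveals only which earlier queries agree with the current one on $A$. Fix all remaining randomness. The output $\hat A(A)$ is now defined for sets $A$ of any size.

Call $l\in A$ *pivotal* if two queries in the run on $A$ have restrictions to $A$ that differ exactly at $l$. If $l$ is not pivotal, induction on the queries shows that the runs on $A$ and $A\setminus\{l\}$ coincide.

There are at most $m$ pivotal elements, by the argument of Bondy [18]. Choose one witnessing pair of queries for each pivotal element. These edges form a forest on the $m$ queries, because a cycle would change some coordinate exactly once. Hence

$$|\hat A(A)\cap A|\le m+\sum_{l\in A}\mathbb 1\big[l\in\hat A(A\setminus\{l\})\big].$$

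Choose $l$ uniformly in $A$. Given $A\setminus\{l\}$, it is uniform among $L-s+1$ elements. The sum therefore has expectation at most $s^2/(L-s+1)\le s/6$. With (12), this gives $m\ge s/6$. ∎

### A.7 Theorem 3: The Sharp Constant

Use the complete graph on $n=\lceil\sqrt{2L}\rceil+1$ vertices, which has at least $L$ edges. Let $T_i$ be the set of tensors at vertex $i$. By polarization, the estimator (2) equals

$$\tfrac12\big(Z_{T_i}+Z_{T_j}-Z_{T_i\triangle T_j}\big).$$

When $d=0$, $\tau(T)$ is additive, so this has mean $\tau_l$. By C1, its mean absolute error is at most $\sqrt{2/\rho}\,(\tau(T_i)+\tau(T_j))$. Since $\sum_i\tau(T_i)=2W$, summing over edges gives

$$\mathbb E\|\hat\tau-\tau\|_1\le3nW/\sqrt\rho\le\varepsilon W/3 .$$

Markov's inequality proves the upper bound.

For the lower bound, use Sec. A.5 with $\eta=\frac12$ and $b=(1,\dots,1)$. Inequality (11) holds with probability at least $0.65$. Let $\hat z$ be $2(\hat\tau-1)$, clipped to $[-1,1]^L$. On that event,

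$$\|\hat z-z\|^2\le2\|\hat z-z\|_1\le16\varepsilon L .$$

Write $M(M+1)/2=\gamma L$. If $\gamma\ge1$ we are done. Otherwise Lemma B gives $\pi e(16\varepsilon)^{1-\gamma}\ge0.65^2$, so $(1-\gamma)\ln(1/(16\varepsilon))\le4$. ∎

### A.8 Theorem 4: Finding a Near-Optimal Scheme

We use $S(1)=1$ and $S(b)/9\le S(b+1)\le S(b)/4$. Under C3, $W=V$ at every scheme. We may assume $c\neq0$, since otherwise all estimates below are exactly zero.

**Part (a).** We first give a subroutine with accuracy $\eta\le1$. If $\eta\sqrt\rho\ge24$, run Alg. 1 with $n=\lfloor\min\{\sqrt L,\eta\sqrt\rho/24\}\rfloor$. Otherwise, average $\lceil32/(\eta^2\rho)\rceil$ copies of each $Z_{\{l\}}$. By (5) or C1, these $O(N(\eta))$ passes give

$$\mathbb E|\hat\tau_l-\tau_l|\le\tfrac\eta4(\tau_l+V/L).$$

Take coordinatewise medians of $O(\log(b_{\max}L/\delta))$ independent repetitions. Then, except with probability $\delta/(2b_{\max}+1)$,

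$$|\hat\tau_l-\tau_l|\le\eta(\tau_l+V/L)\qquad\text{for all }l. \tag{13}$$

We make $2b_{\max}+1$ calls with fresh randomness, and assume that all of them succeed.

Start from $b=(1,\dots,1)$ and repeat the following round $2b_{\max}$ times. Call the subroutine with $\eta=1/100$ and put $\hat V=\sum_l\hat\tau_l$. Add one bit to every tensor with $b_l<b_{\max}$ and $\hat\tau_l\ge\hat V/(5L)$.

By (13), $|\hat V-V|\le V/50$. It follows that a tensor receiving a bit has $\tau_l\ge V/(6L)$. A tensor below $b_{\max}$ that receives none has $\tau_l\le V/(4L)$.

Let $V_t$ be the variance after $t$ rounds, and let $V_{\min}=S(b_{\max})\sum_lc_l$. Tensors already at $b_{\max}$ contribute at most $V_{\min}$ to $V_{t+1}$. Those receiving a bit contribute at most $V_t/4$, and so do the rest. Thus

$$V_{t+1}\le V_{\min}+V_t/2 .$$

Since $V_0\le4^{b_{\max}}V_{\min}$, the final scheme $b^*$ has variance $V^*\le3V_{\min}$. The sequence $V_t$ is nonincreasing. So every tensor that ever received a bit has final sensitivity at least $V^*/(54L)$.

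Call the subroutine once more at $b^*$, with $\eta=\varepsilon/174$, and set $\hat c_l=\hat\tau_l/S(b^*_l)$. By (13),

$$|\hat c_l-c_l|\le\begin{cases}55\eta\,c_l,&b_l^*>1,\\ \eta\,c_l+3\eta V_{\min}/L,&b_l^*=1.\end{cases}$$

For any scheme $b$, the left side of (4) is therefore at most $55\eta V(b)+3\eta V_{\min}\le\frac\varepsilon3V(b)$. A minimizer of the estimated objective is within a factor $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$ of the optimum.

**Part (b).** Use Sec. A.5 with $\eta=3200\varepsilon$. Fix any integer $1\le\beta<b_{\max}$, and set

$$B=(D+2)\big(\beta L+\lfloor L/2\rfloor\big).$$

With probability at least $0.64$, the algorithm succeeds, (6) holds, and $z$ is typical. The returned scheme is then optimal for $V_c(b)=\sum_lc_lS(b_l)$ within a factor $(1+\varepsilon)^2/(1-\varepsilon)\le1+4\varepsilon$.

We modify this scheme without using $c$. First spend any unused bits. Then, while some $b_i\ge b_j+2$, move one bit from $i$ to $j$. The gain $G(b)=S(b)-S(b+1)$ satisfies $G(b)\ge\frac34S(b)$ and $G(b+1)\le G(b)/3$. Since all $c_l$ lie in $[\frac12,\frac32]$, no move increases $V_c$. The process ends with $\beta+1$ bits on a set $T$ of size $\lfloor L/2\rfloor$ and $\beta$ bits elsewhere. Its value is

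$$S(\beta)\sum_lc_l-G(\beta)\sum_{l\in T}c_l .$$

Comparing with any other set $T'$ of that size gives

$$\sum_{l\in T'}c_l-\sum_{l\in T}c_l\le\frac{4\varepsilon\cdot\frac32L\,S(\beta)}{G(\beta)}\le8\varepsilon L .$$

Let $\sigma$ and $\sigma'$ be the $\pm1$ indicators of $T$ and $T'$. The left side equals $\frac\eta2\langle\sigma'-\sigma,z\rangle$. Since $z$ is typical, we can choose $\sigma'$ to differ from $\operatorname{sign}z$ in at most $0.001L$ places. Hence

$$\langle\sigma,z\rangle\ge\|z\|_1-0.002L-16\varepsilon L/\eta\ge0.49L .$$

Lemma C completes the proof. ∎
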